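\documentclass[11pt,fleqn]{article}
\usepackage{palatino,geometry,amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\left\|#1\right\|}

\title{A Short Proof that Smoothed Q-learning Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed Q-learning uses an average over actions where Q-learning uses a
maximum. Barber showed that it finds the optimal values when the average
becomes greedy, by appeal to a general stochastic approximation lemma. We give
a direct proof of about a page, whose only outside ingredient is that an
$L^2$-bounded martingale converges. Adding the future noise to the current
error cancels the noise from the update, and a single induction then gives
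boundedness and convergence together. The rewards need only have bounded
variance. A further paragraph proves the general lemma itself.
\end{abstract}

\section{Q-learning and Its Convergence Proofs}

Take a Markov Decision Process with a finite set $X$ of state-action pairs,
transition probabilities $p(s'|s,a)$, mean rewards $\bar r(s,a)$ and discount
$0\le\gamma<1$. The optimal values satisfy
\begin{equation}
Q_*(s,a)=\bar r(s,a)+\gamma\sum_{s'}p(s'|s,a)V_*(s'),
\qquad V_*(s)=\max_a Q_*(s,a).
\label{eq:opt}
\end{equation}
Q-learning estimates $Q_*$ from sampled transitions, one entry at a time. To
reduce overestimation, Barber \cite{barber} averages over the next action
instead of maximising. His main result is that the estimates still converge to
$Q_*$. The proof checks a mean and a variance condition and then quotes a lemma
of Singh et al.\ \cite{singh}, which extends \cite{jaakkola} and carries the
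real difficulty. Pan et al.\ \cite{pan} had treated the softmax average along
the same lines, allowing rewards of bounded variance.

Proofs that go beneath this lemma are longer, even for standard Q-learning.
Watkins and Dayan \cite{watkins} build an auxiliary action-replay process; the
elementary account in \cite{regehr} follows them and also quotes the
Robbins--Monro theorem. Tsitsiklis \cite{tsitsiklis} proceeds in three stages:
an auxiliary noise recursion tends to zero, the iterates are bounded, and the
bound shrinks over successive epochs (see \cite{light} for a recent
exposition). The survey \cite[Lemma 2]{belomestny} starts, as we do, from
martingale convergence, but it assumes a bounded process and must then pass to
weighted sums of the noise. Closest to our approach are Szepesv\'ari and
Littman \cite{szepesvari}. They compare the algorithm with a second process
whose targets use $Q_*$, which has to be shown to converge separately, and
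treat the difference as a perturbed contraction.

The proof below needs no auxiliary recursion, no separate boundedness argument
and no epochs. Its ingredients have precedents. Measuring the noise at $Q_*$
comes from \cite{szepesvari} and is also central in \cite{wainwright}.
Absorbing a tail sum of the noise into the iterate is the perturbed state
device of stochastic approximation \cite{kushner}. Our Lemma~\ref{lem:det} is a
form of the classical convergence of asynchronous contractions
\cite{bertsekas,szepesvari}, and the rescaling in Appendix~\ref{sec:general}
adapts that of \cite{tsitsiklis}. What we add is the shorter argument obtained
by combining them.

\section{Smoothed Q-learning}

At time $t$ the learner selects a pair $x_t=(s_t,a_t)$ and observes a reward
$r_t$ and a successor state $s'_t$. Starting from any table $\tQ_0$, it sets
\begin{equation}
\tQ_{t+1}(x)=\bigl(1-\alpha_t(x)\bigr)\tQ_t(x)
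+\alpha_t(x)\Bigl(r_t+\gamma\sum_a q_t(a|s'_t)\,\tQ_t(s'_t,a)\Bigr),
\label{eq:update}
\end{equation}
where $q_t(\cdot|s'_t)$ is a distribution over actions and $\alpha_t(x)=0$ for
$x\ne x_t$. This has the form of an off-policy Expected SARSA update
\cite{vanseijen,sutton}. In episodic problems $X$ lists the non-terminal pairs,
and both $V_*$ and the average are zero at a terminal state.

Let $\cF_t$ be the history up to and including the choice of $x_t$ and
$\alpha_t$. Given $\cF_t$, the state $s'_t$ has distribution $p(\cdot|x_t)$,
and $r_t$ has mean $\bar r(x_t)$ and variance at most a constant $\sigma^2$.
The reward may depend on $s'_t$, and the pairs $x_t$ may be chosen by any rule
based on the past.

\begin{theorem}\label{thm:main}
Suppose that the following hold with probability 1.
\begin{itemize}
\item For every $x\in X$,
\begin{equation}
0\le\alpha_t(x)\le1,\qquad \sum_t\alpha_t(x)=\infty,\qquad
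\sum_t\alpha_t(x)^2<\infty.
\label{eq:rates}
\end{equation}
\item There are numbers $0\le\delta_t\to0$, possibly random, such that
$q_t(\cdot|s'_t)$ gives mass at least $1-\delta_t$ to the actions $a$ with
\begin{equation}
\tQ_t(s'_t,a)\ge\max_b\tQ_t(s'_t,b)-\delta_t.
\label{eq:greedy}
\end{equation}
\end{itemize}
Then $\tQ_t\to Q_*$ with probability 1.
\end{theorem}

The proof is in Appendix~\ref{sec:convergence}. The result of \cite{barber} is
the special case in which the rewards are bounded and the mass $1-\delta_t$
sits on one maximising action. Taking $\delta_t=0$ gives standard Q-learning.

\subsection{Smoothing Choices}

Both distributions proposed in \cite{barber} meet the second assumption.

\begin{description}
\item[Softmax]
Here $q_t(a|s'_t)\propto e^{\beta_t\tQ_t(s'_t,a)}$ with $0<\beta_t\to\infty$.
Let $A$ bound the number of actions in a state and put
$\delta_t=\sqrt{A/\beta_t}$. An action violating \eqref{eq:greedy} has
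probability at most $e^{-\beta_t\delta_t}\le1/(\beta_t\delta_t)$. Such actions
therefore have total mass at most $A/(\beta_t\delta_t)=\delta_t$. Ties for the
maximum cause no difficulty.

\item[Clipped Max]
A maximising action receives mass $1-\delta_t$ by definition, so it suffices
that $\delta_t\to0$.
\end{description}

\section{Demonstration}

As an illustration, we check that Theorem~\ref{thm:main} covers the experiment
in \cite{barber}, taken from \cite[Example 6.7]{sutton}. Its rewards are
Gaussian, and so fall outside a proof that assumes bounded rewards. Episodes
last at most two steps, exploration is $0.1$-greedy, and the learning rate is
$0.1/(1+0.001t)$. The schedules $\beta_t=0.1t$ and $\delta_t=e^{-0.02t}$ are of
the kind just considered, so only $\sum_t\alpha_t(x)=\infty$ needs an argument.

Fix $x$, let $I_k$ indicate a visit to $x$ in episode $k$, and let $p_k$ be the
probability of such a visit given the earlier episodes. Exploration keeps $p_k$
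above a positive constant, and the learning rate in episode $k$ is at least
$w_k=0.1/(1+0.002k)$. Now $\sum_k w_kp_k=\infty$, whereas
$\sum_k w_k(I_k-p_k)$ converges by Lemma~\ref{lem:noise} below. Hence
$\sum_t\alpha_t(x)\ge\sum_k w_kI_k=\infty$ with probability 1.

\section{Conclusion}

The convergence of smoothed Q-learning rests on one random series for each
state-action pair, formed from the sampling errors at $Q_*$. On any path where
these series converge, adding their tails to the error leaves a contraction
with a vanishing perturbation, and the rest of the proof is deterministic.

\appendix

\section{Convergence}\label{sec:convergence}

Write $\nm{Y}=\max_{x\in X}|Y(x)|$. We first prove a fact about deterministic
sequences and recall, with its proof, a standard fact about random series.

\begin{lemma}\label{lem:det}
Let $X$ be finite, $0\le\gamma<1$ and $e_t\to0$. For each $x\in X$ let
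$\lambda_t(x)\in[0,1]$ have $\sum_t\lambda_t(x)=\infty$. If
$Y_t\in\mathbb{R}^X$ satisfies
\begin{equation}
|Y_{t+1}(x)|\le\bigl(1-\lambda_t(x)\bigr)|Y_t(x)|
+\lambda_t(x)\bigl(\gamma\nm{Y_t}+e_t\bigr)
\label{eq:contract}
\end{equation}
for all $t$ and $x$, then $Y_t\to0$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and take any $n$ such that $e_t\le(1-\gamma)\epsilon$ for all
$t\ge n$. We claim that, for all $t\ge n$ and all $x$,
\begin{equation}
|Y_t(x)|\le\epsilon+\gamma\nm{Y_n}
+(1-\gamma)\nm{Y_n}\prod_{k=n}^{t-1}\bigl(1-\lambda_k(x)\bigr).
\label{eq:claim}
\end{equation}
This is clear for $t=n$. If it holds at $t$, then
$\nm{Y_t}\le\epsilon+\nm{Y_n}$, so
$\gamma\nm{Y_t}+e_t\le\epsilon+\gamma\nm{Y_n}$. Substituting this and
\eqref{eq:claim} into \eqref{eq:contract} gives the claim at $t+1$.

The finitely many products tend to zero, since $1-\lambda\le e^{-\lambda}$.
Thus $L=\limsup_t\nm{Y_t}$ is at most $\epsilon+\gamma\nm{Y_n}$, and in
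particular is finite. Letting $n\to\infty$ gives $L\le\epsilon+\gamma L$. As
$\epsilon$ was arbitrary, $L=0$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\alpha_t\in[0,1]$ be $\cF_t$-measurable, with $\sum_t\alpha_t^2<\infty$
almost surely. Let $\xi_t$ be $\cF_{t+1}$-measurable, with
$\E[\xi_t|\cF_t]=0$ and $\E[\xi_t^2|\cF_t]\le C$ for a constant $C$. Then
$\sum_t\alpha_t\xi_t$ converges almost surely.
\end{lemma}

\begin{proof}
For a positive integer $K$, keep only the terms with
$\sum_{k\le t}\alpha_k^2\le K$, an event in $\cF_t$. The resulting partial sums
form a martingale with second moments at most $CK$. A martingale bounded in
$L^2$ converges almost surely \cite[Section 12.1]{williams}. On almost every
path, some $K$ keeps every term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta_t=\tQ_t-Q_*$ and
\[
\xi_t=r_t+\gamma V_*(s'_t)-Q_*(x_t),\qquad
D_t=\sum_a q_t(a|s'_t)\,\tQ_t(s'_t,a)-V_*(s'_t).
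\]
The update \eqref{eq:update} becomes
\begin{equation}
\Delta_{t+1}(x)=\bigl(1-\alpha_t(x)\bigr)\Delta_t(x)
+\alpha_t(x)\bigl(\gamma D_t+\xi_t\bigr).
\label{eq:error}
\end{equation}

The maxima of $\tQ_t(s'_t,\cdot)$ and $Q_*(s'_t,\cdot)$ differ by at most
$\nm{\Delta_t}$. Hence $|\tQ_t(s'_t,a)-V_*(s'_t)|\le\nm{\Delta_t}+\delta_t$ for
actions satisfying \eqref{eq:greedy}. For the other actions, whose total mass
is at most $\delta_t$, the same quantity is at most $\nm{\Delta_t}+2\nm{Q_*}$.
Averaging gives
\begin{equation}
|D_t|\le\nm{\Delta_t}+\bigl(1+2\nm{Q_*}\bigr)\delta_t,
\label{eq:D}
\end{equation}
which also holds when $s'_t$ is terminal, since then $D_t=0$.

By \eqref{eq:opt} we have $\E[\xi_t|\cF_t]=0$. Since $\xi_t$ does not involve
$\tQ_t$, its conditional variance is bounded by the constant
$(\sigma+\nm{Q_*})^2$. By Lemma~\ref{lem:noise}, on almost every path the tails
\[
R_t(x)=\sum_{k\ge t}\alpha_k(x)\xi_k
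\]
exist and tend to zero for every $x$. Fix such a path on which the assumptions
of the theorem also hold. No further expectations are taken, so it does not
matter that $R_t$ depends on the future.

Let $Y_t=\Delta_t+R_t$. Adding $R_{t+1}(x)=R_t(x)-\alpha_t(x)\xi_t$ to
\eqref{eq:error} cancels the noise:
\[
Y_{t+1}(x)=\bigl(1-\alpha_t(x)\bigr)Y_t(x)
+\alpha_t(x)\bigl(\gamma D_t+R_t(x)\bigr).
\]
By \eqref{eq:D} and $\nm{\Delta_t}\le\nm{Y_t}+\nm{R_t}$,
\[
|\gamma D_t+R_t(x)|\le\gamma\nm{Y_t}+e_t,\qquad
e_t=2\nm{R_t}+\bigl(1+2\nm{Q_*}\bigr)\delta_t\to0.
\]
Lemma~\ref{lem:det} with $\lambda_t=\alpha_t$ gives $Y_t\to0$, and therefore
$\Delta_t=Y_t-R_t\to0$.
\end{proof}

\section{The General Lemma}\label{sec:general}

The proof of Theorem~\ref{thm:main} is now complete. The same two lemmas also
yield the result of \cite{singh} that \cite{barber} quotes as its Theorem~1,
where the noise may grow with the iterate. Below,
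$\nm{\Delta}_W=\max_x|\Delta(x)|/W(x)$ for fixed positive weights $W$.

\begin{theorem}\label{thm:general}
Let $X$ be finite and $(\cF_t)$ a filtration. Let
$\Delta_t,\alpha_t\in\mathbb{R}^X$ be $\cF_t$-measurable and
$F_t\in\mathbb{R}^X$ be $\cF_{t+1}$-measurable, with
\[
\Delta_{t+1}(x)=\bigl(1-\alpha_t(x)\bigr)\Delta_t(x)+\alpha_t(x)F_t(x).
\]
Suppose that, for constants $0\le\kappa<1$ and $C>0$, with probability 1:
\begin{itemize}
\item the learning rates satisfy \eqref{eq:rates} for every $x$;
\item $\nm{\E[F_t|\cF_t]}_W\le\kappa\nm{\Delta_t}_W+c_t$, where $c_t\to0$;
\item $\operatorname{var}(F_t(x)|\cF_t)\le C(1+\nm{\Delta_t}_W)^2$ for every $x$.
\end{itemize}
Then $\Delta_t\to0$ with probability 1.
\end{theorem}

\begin{proof}
Dividing coordinate $x$ by $W(x)$ and changing $C$, we may assume $W=1$. Define
\[
G_t=\max\{1,\nm{\Delta_0},\dots,\nm{\Delta_t}\},\quad
Z_t=\frac{\Delta_t}{G_t},\quad
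H_t=\frac{\E[F_t|\cF_t]}{G_t},\quad
\xi_t=\frac{F_t}{G_t}-H_t.
\]
Then $\nm{H_t}\le\kappa\nm{Z_t}+|c_t|$, and $\xi_t(x)$ has conditional mean zero
and conditional variance at most $4C$. By Lemma~\ref{lem:noise},
$R_t(x)=\sum_{k\ge t}\alpha_k(x)\xi_k(x)$ exists and tends to zero almost
surely. Fix a path on which this and the assumptions hold, and put
$Y_t=Z_t+R_t$ and $\theta_t=G_t/G_{t+1}\in(0,1]$. In each coordinate,
$Z_{t+1}=\theta_t\bigl((1-\alpha_t)Z_t+\alpha_tH_t+R_t-R_{t+1}\bigr)$, so
\[
Y_{t+1}=\theta_t(1-\alpha_t)\,Y_t+\theta_t\alpha_t\,(H_t+R_t)
+(1-\theta_t)\,R_{t+1}.
\]
The three coefficients are non-negative and sum to one. Both $\nm{H_t+R_t}$ and
$\nm{R_{t+1}}$ are at most $\kappa\nm{Y_t}+e_t$, where
$e_t=|c_t|+2\nm{R_t}+\nm{R_{t+1}}\to0$. Lemma~\ref{lem:det} therefore applies
with $\gamma=\kappa$ and $\lambda_t=1-\theta_t(1-\alpha_t)\ge\alpha_t$. It gives
$Y_t\to0$, and so $Z_t\to0$. But $\nm{Z_t}=1$ whenever $G_t>G_{t-1}$. Hence
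$G_t$ is eventually constant, and $\Delta_t=G_tZ_t\to0$.
\end{proof}

\end{document}
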